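# A SHORT CONVERGENCE PROOF FOR A BROYDEN LIKE METHOD UNDER ORDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the convergence theorem of Sen, Chattopadhyay and Saha for Broyden's good method with variable step lengths. Their order conditions on the mapping and the step lengths force every residual to be a multiple of the first, and convergence follows from a geometric series. Four of their twelve conditions are not needed. The limit is a root if the mapping is defined and continuous there. Their error estimate holds for monotone norms, when its matrix majorizes the initial iteration matrix. The original argument also uses these three provisos, and an example shows that none can be omitted.

**KEY WORDS AND PHRASES.** Broyden's method, componentwise ordering, isotone mapping, monotone convergence.

**AMS SUBJECT CLASSIFICATION CODE.** 65H10, 65K.

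## 1. INTRODUCTION.

Let $F:D\subset R^m\to R^m$, and consider the equation $F(x)=0$. When $F$ is a gradient, its solutions are the stationary points of an unconstrained optimization problem. Broyden's good method [1], with step lengths $\gamma_n>0$, starts from $x_0$ and a nonsingular matrix $H_0$ and forms

$$s_n=-\gamma_nH_nF(x_n),\qquad x_{n+1}=x_n+s_n,\qquad y_n=F(x_{n+1})-F(x_n),\tag{1.1}$$

$$H_{n+1}=(I+u_ns_n^T)H_n,\qquad u_n=\frac{s_n-H_ny_n}{s_n^TH_ny_n}.\tag{1.2}$$

If the denominator vanishes we take $u_n=0$. Formula (1.2) is the usual update written as a product, a familiar device (see [2]).

For unit steps, Broyden, Dennis and Moré [3] proved local superlinear convergence at a regular root, and Gay [4] proved finite termination on nonsingular linear systems. Sen, Chattopadhyay and Saha [5, Theorem 3.1] allowed variable steps and worked with the componentwise ordering, in the tradition of the monotone iterations of Ortega and Rheinboldt [6]. They argue that every $B_n=H_n^{-1}$ is an M-matrix, deduce that the iterates increase, majorize the steps by powers of a matrix, and bound $B_n$ to control the residuals. We know of no other proof of their theorem.

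Our proof rests on one observation. The two step-length conditions of [5] bound the same scalar from opposite sides, and this forces

$$F(x_n)=(1-\gamma_1)\cdots(1-\gamma_n)F(x_0).$$

No sign condition or bound on the updated matrices $B_n$ is then required. Mannel [7] has also confined Broyden iterates to an affine subspace, by a different mechanism: there some components of $F$ are affine and $B_0$ is exact in the corresponding rows. The mean value estimate and the summation of powers of $A$ used below are taken from [5].

Section 2 fixes the notation and Section 3 proves the theorem. Section 4 records the simplified algorithm, Section 5 gives the example, and Section 6 compares the two arguments.

## 2. MATHEMATICAL PRELIMINARIES.

Inequalities between vectors or matrices are componentwise, and $x^i$ is the $i$th component of $x$.

**DEFINITION 2.1.** We write $\langle x,y\rangle=\{z:x\le z\le y\}$. A set $D_0$ is *order convex* if $\langle x,y\rangle\subset D_0$ for all $x,y\in D_0$. The mapping $F$ is *isotone* on $D_0$ if $F(x)\le F(y)$ whenever $x\le y$ in $D_0$.

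**DEFINITION 2.2.** A norm is *monotone* if $0\le x\le y$ implies $\|x\|\le\|y\|$. All $\ell_p$ norms are monotone.

Two standard facts are proved here for completeness.

**LEMMA 2.1.** Every $H_n$ is nonsingular. If $s_n^TH_ny_n\ne0$, then $H_{n+1}y_n=s_n$.

**PROOF.** When $s_n^TH_ny_n\ne0$, we have $\det(I+u_ns_n^T)=1+s_n^Tu_n=s_n^Ts_n/(s_n^TH_ny_n)\ne0$, and multiplying (1.2) by $y_n$ gives $H_{n+1}y_n=s_n$. Otherwise $H_{n+1}=H_n$. ∎

**LEMMA 2.2.** A strictly diagonally dominant matrix $B=(b_{ij})$ with $b_{ii}>0$ and $b_{ij}\le0$ for $i\ne j$ has a nonnegative inverse.

**PROOF.** If the least component $z^i$ of a vector $z$ is negative, then $(Bz)^i\le z^i\sum_jb_{ij}<0$. Hence $Bz\ge0$ implies $z\ge0$, which gives the assertion. ∎

Lemma 2.2 serves only to match the hypotheses below with those of [5].

## 3. CONVERGENCE.

Put

$$M_n=\gamma_nH_n,\qquad P_n=M_nF'(x_n),\qquad c_0=1,\qquad c_{n+1}=(1-\gamma_{n+1})c_n.$$

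**THEOREM 3.1.** Let $D_0\subset D$ be order convex, and suppose that the iteration (1.1), (1.2) satisfies the following conditions.

(A) On $D_0$, the mapping $F$ is Fréchet differentiable and isotone, and $F\le0$.

(B) $x_0\in D_0$, $F(x_0)\ne0$, $H_0\ge0$, and $Gx=x-M_0F(x)$ maps $D_0$ into itself.

(C) $\gamma_n\ge\alpha>0$ and $M_nF(x_0)\le M_{n+1}F(x_0)\le0$ for all $n\ge0$.

(D) $M_{n+1}F'(x)\ge P_n$ whenever $x_n,x_{n+1}\in D_0$ and $x\in\langle x_n,x_{n+1}\rangle$.

(E) $(I-P_0)^n(x_1-x_0)\to0$.

Then the iterates stay in $D_0$ and increase to a limit $x^*$, and $F(x_n)=c_nF(x_0)\to0$. In every norm,

$$\|x^*-x_n\|\le\frac{\|s_n\|}{\alpha}\le\frac{(1-\alpha)^n}{\alpha}\|x_1-x_0\|.\tag{3.1}$$

If $F$ is defined and continuous at $x^*$, as it is when $D_0$ is closed, then $F(x^*)=0$.

If moreover $A\ge0$, $A\ge I-P_0$ and $A^n\to0$, then

$$0\le x^*-x_n\le A^n(I-A)^{-1}(x_1-x_0),\tag{3.2}$$

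and therefore, in every monotone norm,

$$\|x^*-x_n\|\le\|A^n(I-A)^{-1}(x_1-x_0)\|.\tag{3.3}$$

**PROOF.** Write $r=-F(x_0)$ and $s=s_0=M_0r$. Both vectors are nonnegative and nonzero. We first show that

$$s^TP_0s>0.\tag{3.4}$$

Since $x_0+s=Gx_0\in D_0$, condition (A) gives

$$0\le M_0[F(x_0+ts)-F(x_0)]\le s,\qquad 0<t\le1.$$

Divide by $t$ and let $t\to0$. We find that $P_0s\ge0$, and that $(P_0s)^i=0$ whenever $s^i=0$. If (3.4) failed, we would thus have $P_0s=0$ and $(I-P_0)^ns=s$, contrary to (E).

We now prove by induction that

$$x_n\in D_0,\qquad P_n\ge P_0,\qquad M_nr=s,\qquad F(x_n)=-c_nr.\tag{3.5}$$

This is clear for $n=0$. Assume it for some $n$.

*The first two assertions.* Since $F(x_n)\le0$, we have $c_n\ge0$. Also $s_n=c_ns=-M_0F(x_n)$, so that $x_n\le x_{n+1}=Gx_n\in D_0$. By (D),

$$M_{n+1}F'(x)\ge P_n\ge P_0\qquad\text{for }x\in\langle x_n,x_{n+1}\rangle.\tag{3.6}$$

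Taking $x=x_{n+1}$ gives $P_{n+1}\ge P_0$.

*The third assertion.* By (1.2), $H_{n+1}=(I+c_nu_ns^T)H_n$. Hence

$$s^TM_{n+1}=\lambda s^TM_n$$

for some scalar $\lambda$. From (3.6) at $x=x_n$, together with (3.4),

$$\lambda\,s^TP_ns=s^TM_{n+1}F'(x_n)s\ge s^TP_ns>0,$$

so $\lambda\ge1$. The vector $w=M_{n+1}r$ therefore satisfies $s^Tw=\lambda s^Ts\ge s^Ts$. But (C) says that $0\le w\le s$. These inequalities force $w=s$.

*The fourth assertion.* Apply the mean value theorem to each component of $t\mapsto M_{n+1}F(x_n+ts_n)$. By (3.6),

$$M_{n+1}y_n\ge P_0s_n.\tag{3.7}$$

If $s_n^TH_ny_n=0$, then $H_{n+1}=H_n$, and (3.7) gives $0\ge c_n^2s^TP_0s$, so that $s_n=y_n=0$. With Lemma 2.1, this shows that $H_{n+1}y_n=s_n$ in all cases. Thus

$$M_{n+1}y_n=\gamma_{n+1}s_n=\gamma_{n+1}c_nM_{n+1}r.\tag{3.8}$$

Cancelling $M_{n+1}$, we get $y_n=\gamma_{n+1}c_nr$, that is, $F(x_{n+1})=-c_{n+1}r$. This proves (3.5) for all $n$.

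Now $0\le c_{n+1}\le(1-\alpha)c_n$ and $s_n=c_ns$. Hence $x_n$ increases to $x^*=x_0+\big(\sum_{k\ge0}c_k\big)s$, and (3.1) follows from $\sum_{k\ge n}c_k\le c_n/\alpha$. Since $F(x_n)=-c_nr\to0$, continuity at $x^*$ gives $F(x^*)=0$.

Finally, by (3.7) and (3.8),

$$0\le s_{n+1}=s_n-\gamma_{n+1}s_n\le(I-P_0)s_n\le As_n.$$

As $A\ge0$, it follows that $s_k\le A^ks$. Summing over $k\ge n$ gives (3.2), and hence (3.3). ∎

**REMARK 3.1.** The hypotheses (i)–(xii) of [5, Theorem 3.1] imply ours, as follows.

| Present hypothesis | Source in [5] |
|---|---|
| Order convexity | (ii) |
| (A) | (i), (iii) |
| (B) | (iv), (v), and (vi) with Lemma 2.2 |
| (C) | (x), part (a) |
| (D) | (x), part (b), with the supremum written out |
| (E) | (xii) |

We have not used the restrictions (vii) and (viii) on the corrections $B_{n+1}-B_n$, the bound (ix) on the diagonal of $B_n$, or the second derivative required by (xi). Nor do we need $D_0$ to be convex, $0\in D_0$, or $x_0\ge0$.

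**REMARK 3.2.** Three provisos in Theorem 3.1 are missing from the statement in [5], although the proof there uses each of them. Continuity at $x^*$ is invoked after formula (3.14) of that paper, and $A\ge I-P_0$ is assumed just before its formula (3.15). Monotonicity of the norm is needed when norms are taken in the latter formula. Section 5 shows that the statement is false if any one of the three is omitted. For an arbitrary norm, (3.1) is available in place of (3.3).

## 4. ALGORITHM.

The proof shows that $x_{n+1}=Gx_n$. Under the hypotheses of Theorem 3.1, the iterates can therefore be computed without any update. Let $\varepsilon>0$ be given.

Step 1. Form $M_0=\gamma_0H_0$ and set $n=0$.

Step 2. Compute $s_n=-M_0F(x_n)$. Stop if $\|s_n\|\le\alpha\varepsilon$.

Step 3. Set $x_{n+1}=x_n+s_n$, increase $n$ by one, and return to Step 2.

By (3.1), the procedure terminates with $\|x^*-x_n\|\le\varepsilon$.

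## 5. NUMERICAL EXAMPLE.

Let $m=2$, $e=(1,1)^T$ and $\sigma(x)=x^1+x^2$. Take

$$F(x)=\left(\tfrac12\sigma(x)-2\right)e,\qquad D=R^2,\qquad D_0=\{x\ge0:\sigma(x)\le4\},$$

$$x_0=e,\qquad B_0=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad\gamma_n=\tfrac12.$$

Since $B_0e=e=F'(x)e$, every step is a multiple of $e$ and every correction $B_{n+1}-B_n$ vanishes. We obtain

$$x_n=(2-2^{-n})e,\qquad x^*=2e,\qquad P_0=\tfrac14ee^T,\qquad(I-P_0)e=\tfrac12e.$$

For $x\in D_0$ we have $Gx\ge x$ and $\sigma(Gx)=\frac12\sigma(x)+2\le4$. The step-length comparisons hold with equality. Thus the hypotheses of Theorem 3.1, and all those of [5], are satisfied.

(a) *The limit.* Replace $D$ and $D_0$ by their intersections with $\{\sigma<4\}$. The hypotheses persist, but $F$ has no root in $D$.

(b) *The matrix $A$.* For small $\delta>0$, the matrix $A=\delta ee^T$ is positive and convergent, but it does not majorize $I-P_0$. At $n=1$ the right side of (3.3) is $O(\delta)$, while the left side is $\frac12\|e\|$.

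(c) *The norm.* The positive matrix

$$A=\begin{pmatrix}3/4&1/8\\1/4&3/4\end{pmatrix}$$

majorizes $I-P_0$ and has spectral radius $\frac34+\frac1{\sqrt{32}}<1$. Here $(I-A)^{-1}(x_1-x_0)=(6,8)^T$. For the norm $\|z\|=|z^1|+10|4z^1-3z^2|$, which is not monotone, (3.3) at $n=0$ would read $11\le6$.

## 6. DISCUSSIONS.

(i) The single induction (3.5) replaces the M-matrix analysis of the updates, the separate proof of monotonicity, and the estimate of the residual through $B_n$.

(ii) It also closes three gaps in [5]. Formula (3.9) there needs $M_{n-1}F(x_{n-1})\le M_nF(x_{n-1})$, whereas the hypothesis concerns only $F(x_0)$. By (3.5), this relation holds with equality. The invariance of $D_0$ is argued there by identifying $x_n-M_0F(x_0)$ with $Gx_n$, and the correct identity is $x_{n+1}=Gx_n$. Lastly, formula (3.10) there iterates an inequality with $I-P_0$, which can have negative entries, as in Section 5. We iterate only with $A\ge0$.

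(iii) The proof shows how restrictive the hypotheses of [5] are. They can hold only when all the iterates lie on one line and all the residuals are parallel. A convergence theorem for more general runs of Broyden's method must relax at least one of (A)–(E).
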